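# Tight Query Bounds for Learning a Subclass of Tree Rewriting Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A height-reducing Church-Rosser tree rewriting system with $n$ congruence classes can be learnt by asking for the classes of chosen trees. Jayasrirani, Thomas, Nagar and Robinson stated that $O(n)$ such queries suffice to find the irreducible trees. In this paper, we determine the true order for every fixed alphabet with largest arity $k\ge2$ and at least two constants. It is $\Theta(n^k)$ when the trees counted and queried are the ground trees, or all trees in a fixed finite set of variables. For linear trees in $h\ge1$ variables it is $\Theta(n^{\max(2,k-h)})$ if there is a unary symbol, and we find the exact logarithmic correction if there is none. For left-linear systems with $n$ classes of trees in one variable, a different algorithm does achieve a linear bound, with an optimal coefficient.

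**Keywords:** Church-Rosser tree rewriting systems, query learning, lower bounds, left-linear rules.

## 1 Introduction

A Church-Rosser tree rewriting system picks one irreducible tree from each of its congruence classes [7]. When there are finitely many classes, these trees give a finite description of the quotient. Such systems are plentiful. Diekert, Kufleitner, Reinhardt and Walter [4] proved that every regular word language is a union of classes of a Church-Rosser string system of finite index.

Query learning asks how many questions are needed to recover a finite description of this kind. Angluin learnt regular languages from membership and equivalence queries [1] and developed adversary arguments for lower bounds [2]. Besombes and Marion [3] learnt regular tree languages from positive examples and membership queries. Marušić and Worrell [12] gave query lower bounds, exponential in the arity, for multiplicity tree automata. Kopystiański and Otop [9] used a known rewriting system to save queries in learning a tree automaton.

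Following work on Thue systems [13], Jayasrirani, Thomas, Nagar and Robinson [8] took the rewriting system itself as the unknown. Their oracle names the congruence class of a given tree. They state that $1+m(n+2)$ queries find all irreducible trees, where $n$ is the number of classes and $m$ is the number of ground trees of height one. However, their algorithm applies each symbol to all tuples of irreducible trees, and the number of tuples is not linear in $n$. This leaves the question of what the best algorithm can do.

In this paper, we answer that question. The answer depends on which trees are counted and queried, and [8] speaks of ground trees, of a quotient monoid and of trees with variables. We treat all three, taking the monoid to be that of contexts, which is the case $h=1$ below. Fix an alphabet $\Sigma$ with largest arity $k\ge2$ and at least two constants. Put $\mu=1$ if $\Sigma$ has a unary symbol and $\mu=\log n$ otherwise. The worst-case number of queries needed to find the irreducible trees is as follows.

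| Trees counted and queried | All systems | Left-linear systems |
|---|---|---|
| Ground trees | $\Theta(n^k)$ | the same |
| Linear trees in $h\ge1$ variables, $k=2$ | $\Theta(n^2/\mu^h)$ | the same |
| Linear trees in $h\ge1$ variables, $k\ge3$ | $\Theta\big(n^2/\mu^{h-1}+(n/\mu^h)^{k-h}\big)$ | the same |
| All trees in $v\ge1$ variables | $\Theta(n^k)$ | $O(n)$, and $\Theta(n)$ if $v=1$ |

Thus the linear bound of [8] fails for every learner, even a randomized one, and it is restored in the last entry. There we show that $\kappa|\Sigma|n+1$ queries suffice, where
$$\kappa=k^k/(k-1)^{k-1}<ek,$$
and that no coefficient smaller than $\kappa$ works for all alphabets of largest arity $k$.

The first row is what the size of a transition table suggests, and it is close in spirit to [12]. The rows with variables are, to our knowledge, new. The linear algorithm follows the enumeration methods of Froidure and Pin [6] and of Mannila and Toivonen [11], whose cost includes the number of minimal rejected objects. We bound that number by using a theorem of Luczak and Winkler [10] on random trees.

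## 2 Preliminaries

Throughout, $\Sigma$ is a finite ranked alphabet with largest arity $k\ge2$. We fix a symbol $f$ of arity $k$ and two members $c,d$ of the set $\Sigma_0$ of constants. Let $X=\{x_1,x_2,\dots\}$ and $X_v=\{x_1,\dots,x_v\}$.

We write $hg(t)$ for the height of a tree $t$, $Var(t)$ for its set of variables, and $t\sigma$ for its instance under a substitution $\sigma$. The tree $s[x\leftarrow t]$ results from substituting $t$ for $x$ in $s$. The *size* of a tree is its number of non-variable nodes. A tree is *linear* if no variable occurs in it twice. The tree $t^\circ$ is obtained from $t$ by giving all its variable leaves distinct names.

**Definition 2.1.** *A domain is one of the sets $T_v=T_\Sigma(X_v)$ with $v\ge0$, or $C_h=\{t\in T_\Sigma(X_h): t\text{ is linear}\}$ with $h\ge1$.*

So $T_0$ is the set of ground trees, and $C_1$ consists of the ground trees and the contexts. Constants hidden in $O$, $\Omega$ and $\Theta$ may depend on $\Sigma$, $v$ and $h$.

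**Definition 2.2.** *We write $s\preceq t$ if some instance of $s$ is a subtree of $t$, and $s\sqsubseteq t$ if $s^\circ\preceq t$.*

Both relations are preorders. The first implies the second, and they agree when $s$ is linear. Two trees are equivalent under $\preceq$ exactly when one is a bijective renaming of the other. They are equivalent under $\sqsubseteq$ exactly when they differ only in the names at their variable leaves.

**Definition 2.3.** *A pruning of $t\in T_1$ is obtained by replacing one occurrence of a subtree of size one by $x_1$.*

The number of prefix-closed $m$-element subsets of $\{1,\dots,k\}^*$ is the Fuss-Catalan number $\gamma_m=\frac1{(k-1)m+1}\binom{km}{m}$. It satisfies
$$\frac{\gamma_{m+1}}{\gamma_m}=k\prod_{i=1}^{k-1}\frac{km+i}{(k-1)m+i+1}<\kappa,\qquad \lim_{m\to\infty}\frac{\gamma_{m+1}}{\gamma_m}=\kappa. \tag{1}$$

**Theorem 2.1** (Luczak and Winkler [10, Theorem 4.1]; see also [5]). *There are random sets $\emptyset=U_0\subset U_1\subset U_2\subset\cdots$ such that each $U_m$ is uniformly distributed over the prefix-closed $m$-element subsets of $\{1,\dots,k\}^*$.*

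## 3 Tree Replacement Systems

**Definition 3.1.** *A system $R$ is a finite set of rules $l\to r$ over $T_\Sigma(X)$ such that $hg(l\sigma)>hg(r\sigma)$ for every $\sigma$. A step replaces a subtree $l\sigma$ by $r\sigma$. The system is Church-Rosser if congruent trees have a common descendant. It is left-linear if every $l$ is linear.*

No step increases the height or introduces a variable, and a step at the root lowers the height. Induction on height shows that rewriting terminates. Hence each class of a Church-Rosser system contains exactly one member of the set $IRR(R)$ of irreducible trees, called the *normal form* of the class.

If $t$ is irreducible and $s\preceq t$, then $s$ is irreducible. For left-linear systems the same holds with $\sqsubseteq$.

**Remark.** Definition 3.3 of [8] asks each step to lower the height of the whole tree. Taken literally, this excludes the example run of [8], in which $a(b(c),b(c))$ would be irreducible and yet congruent to $c$. We therefore compare heights at the replaced subtree. The systems in our lower bounds are Church-Rosser under both conventions.

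**Definition 3.2.** *Let $P$ be a domain. A $P$-target of index $n$ is a Church-Rosser system $R$ such that exactly $n$ classes meet $P$ and their normal forms lie in $P$.*

The condition on normal forms is automatic for $T_v$. It holds for $C_h$ whenever all right sides are linear.

The teacher numbers the $n$ classes arbitrarily. The learner is told $n$, may ask for the class number of any tree in $P$, and must output $IRR(R)\cap P$. Let $Q(P,n)$ be the optimal worst-case number of queries of a deterministic learner on $P$-targets of index at most $n$. Define $Q_{ll}(P,n)$ in the same way for targets promised to be left-linear.

Our hard targets are tree versions of Rees quotients, with $d$ as the zero.

**Lemma 3.1.** *Let $\le$ be $\preceq$ or $\sqsubseteq$. Let $G$ be a finite nonempty set of trees in which $d$ does not occur, and put*
$$L(G)=\{s: s\le g\text{ for some }g\in G\}\cup(\Sigma_0-\{d\}).$$
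*There is a Church-Rosser system $R(G)$ in which each member of $L(G)$ is alone in its class and all other trees have normal form $d$. If $\le$ is $\sqsubseteq$, then $R(G)$ is left-linear.*

*Proof.* Let $H$ be the largest height in $G$. Take, up to renaming, all rules $t\to d$ with $t\notin L(G)$ and $1\le hg(t)\le H+1$. In the case of $\sqsubseteq$, keep only those with $t$ linear.

The set $L(G)$ is closed downwards under $\le$. So none of its members contains an instance of either side of a rule.

Now let $t\notin L(G)$ and $t\ne d$. Then $hg(t)\ge1$. If $hg(t)\le H+1$, then $t$ or $t^\circ$ is a left side. Otherwise, replace the subtrees of $t^\circ$ at depth $H+1$ by new variables. The result has height $H+1$, so it lies outside $L(G)$ and is a left side. In both cases $t$ rewrites to $d$ in one step at the root. □

## 4 Procedures for Learning Church-Rosser Tree Rewriting Systems

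### Learning Procedure

The first algorithm keeps a set $D$ of irreducible trees and examines *candidates* in order of height, and then of size. It has two versions.

* In the *bottom-up version*, a candidate is a tree of $P$ whose proper subtrees all lie in $D$. This is the procedure of [8], with variables treated like constants.
* The *pruned version* is for left-linear $T_v$-targets with $v\ge1$. A candidate is a tree of $T_1$ whose proper subtrees and prunings all lie in $D$.

The second algorithm is for $C_h$. It uses substitution to deduce most classes without asking for them. The *type* of $t\in C_h$ is the pair formed by its class and $Var(t)$. A non-variable tree of $C_h$ is *flat* if every argument of its root is a variable or a ground tree. In particular, ground trees are flat.

### An example run

Let $\Sigma=\{a,b,c,d\}$ with arities $2,1,0,0$, and let
$$R=\{a(x_1,x_2)\to x_2,\ \ b(b(x_1))\to b(x_1)\}.$$
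The pruned version accepts $x_1,c,d,b(x_1),b(c),b(d)$ and rejects $a(x_1,x_1)$ and $b(b(x_1))$. Since $a(x_1,x_1)$ is rejected, no other tree containing $a$ becomes a candidate. It makes 8 queries, whereas the bottom-up version on $T_1$ makes $3+6+36=45$.

### Learning Algorithms

**Algorithm 1**

```
begin
    D = ∅;  S = ∅
    while some candidate has not been queried do
    begin
        query an unqueried candidate t with least (height, size)
        if some r in D has the class of t then S = S ∪ {(t, r)}
        else D = D ∪ {t}
    end
    output D and S
end.
```

**Algorithm 2.** Each phase keeps its own list. A queried tree is added to the list if its type is not yet represented there. A phase ends when all the queries described for it have been made.

* *Phase 1.* Start with the empty list $A$, and query the following flat trees.
  * (i) Every $g(y_1,\dots,y_j)\in C_h$, with $g\in\Sigma$ of arity $j\ge0$, in which exactly $\min(h,j)$ arguments are variables and the others are ground members of $A$.
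  * (ii) Every $s[x\leftarrow t]$ with $s,t\in A$, $x\in Var(s)$ and $t$ ground.
* *Phase 2.* Start with the list $A'=X_h$. Query every $s[x\leftarrow t]\in C_h$ with $s\in A'$, $x\in Var(s)$ and $t$ a non-ground member of $A$.

### Correctness of the Learning Algorithms

**Lemma 4.1.** *The bottom-up version of Algorithm 1 ends with $D=IRR(R)\cap P$. The pruned version ends with $D=IRR(R)\cap T_1$. In each recorded pair $(t,r)$, the tree $r$ is the normal form of $t$.*

*Proof.* We consider only trees in $P$, or in $T_1$ for the pruned version. Suppose that so far exactly the irreducible queried trees have been accepted.

If some irreducible tree is missing from $D$, take a least one. Its proper subtrees are smaller and irreducible, and so are its prunings in the left-linear case. Hence it is an unqueried candidate. It follows that when $t$ is chosen, all irreducible trees of smaller height are in $D$. It also follows that none is missing when the algorithm stops.

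If $t$ is irreducible, its class is new by the Church-Rosser property. If $t$ is reducible, it is reducible at the root. Its normal form then has smaller height and is already in $D$. This maintains the supposition. Since $|D|\le n$, there are only finitely many candidates. □

**Lemma 4.2.** *Algorithm 2 terminates, and the type of every tree in $C_h$ can be computed from its answers.*

*Proof.* There are at most $2^hn$ types, so both phases end. The congruence is closed under substitution. Hence, for $x\in Var(s)$, the types of $s$ and $t$ determine whether $s[x\leftarrow t]$ is in $C_h$ and, if it is, its type.

We show by induction on height that the type of a flat tree is computable and is represented in $A$. Replace its ground arguments by their representatives. Then turn enough of them into unused variables to obtain a query of kind (i). Restore them one at a time, reading each new type from a query of kind (ii).

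Now let $t\in C_h$ be non-ground. Build $t$ from the root downwards, letting each non-ground subtree that is not yet built be represented by its leftmost variable. We start from a variable, each step substitutes a non-ground flat tree for a variable, and all intermediate trees are in $C_h$. Phase 2 therefore supplies each successive type. □

After Algorithm 2, the bottom-up version of Algorithm 1 can be run on $C_h$ with no further queries.

### Query Analysis

The bottom-up version on $T_v$ has at most $v+|\Sigma|n^k$ candidates. So
$$Q(T_v,n)=O(n^k). \tag{2}$$

**Lemma 4.3.** *For a $C_h$-target of index at most $n$, the number $N_j$ of types with $j$ variables is $O(n/\mu^{h-j})$.*

*Proof.* Since $N_j\le2^hn$, we may assume that there is no unary symbol and that $j<h$. Let $I_j$ be the set of irreducible trees of $C_h$ with $j$ variables. Passing to normal forms gives $N_j\le2^h(|I_0|+\dots+|I_j|)$. So it is enough to bound $|I_j|$.

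Without unary symbols, a tree has fewer than twice as many nodes as leaves. For a small fixed $\varepsilon>0$, at most $\sqrt n$ trees of $C_h$ therefore have fewer than $\varepsilon\log n$ leaves.

In any other member of $I_j$, we can replace $h-j$ constant leaves by the unused variables in $\Omega(\log^{h-j}n)$ ways. Each result is an irreducible tree of $C_h$, and it arises from at most $(|\Sigma_0|+1)^h$ trees. There are at most $n$ possible results. Hence $|I_j|\le\sqrt n+O(n/\log^{h-j}n)$. □

**Theorem 4.1.** *For $h\ge1$,*
$$Q(C_h,n)=\begin{cases}O(n^2/\mu^h)&\text{if }k=2,\\[2pt] O\big(n^2/\mu^{h-1}+(n/\mu^h)^{k-h}\big)&\text{if }k\ge3.\end{cases}$$

*Proof.* We count the queries of Algorithm 2 by Lemma 4.3. There are $O(N_0^{\max(k-h,0)})$ of kind (i) and $O(nN_0)=O(n^2/\mu^h)$ of kind (ii).

In Phase 2, let $s$ have $i$ variables and let $t$ have $j$ variables. Then $i+j\le h+1$. The number of such queries is
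$$O(N_iN_j)=O(n^2/\mu^{2h-i-j})=O(n^2/\mu^{h-1}).$$
If $k=2$, a non-ground flat tree has at most one ground argument. Such trees then have $O(N_0)$ types, and Phase 2 makes only $O(nN_0)$ queries. □

The analysis of the pruned version needs more. Each of $n$ irreducible trees may have many leaves at which it can grow, so counting extensions directly gives only a quadratic bound. We use the fact that *all* prunings of a candidate must have been accepted.

**Lemma 4.4.** *Let $D\subseteq T_1$ be any finite set. Let $D^+$ be the set of non-variable trees of $T_1$ whose prunings all lie in $D$. Then $|D^+|\le\kappa|\Sigma|\,|D|$.*

*Proof.* Let $Z_m$ consist of the prefix-closed $m$-element subsets of $\{1,\dots,k\}^*$, labelled by symbols of $\Sigma$ without regard to arity. Then $|Z_m|=|\Sigma|^m\gamma_m$. A tree of $T_1$ of size $m$ is determined by its non-variable nodes, so we regard it as a member of $Z_m$.

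Take the sets $U_m$ of Theorem 2.1. Independently, give every address an independent uniform label from $\Sigma$. The labelled set $U_m$ is then uniform in $Z_m$. If the labelled $U_{m+1}$ is a tree of $D^+$, the labelled $U_m$ is one of its prunings and so lies in $D$. Therefore
$$\frac{|D^+\cap Z_{m+1}|}{|Z_{m+1}|}\le\frac{|D\cap Z_m|}{|Z_m|}.$$
By (1), $|D^+\cap Z_{m+1}|\le\kappa|\Sigma|\,|D\cap Z_m|$. Summing over $m\ge0$ proves the lemma. □

A system is *reduced* if its right sides are irreducible and no left side is reducible by another rule.

**Theorem 4.2.** *Let $R$ be a left-linear $T_v$-target of index $n$, where $v\ge1$.*

1. *The set $IRR(R)\cap T_v$ can be learnt with at most $\kappa|\Sigma|n+1$ queries.*
2. *If $v\ge2$, a reduced Church-Rosser system equivalent to $R$ on all of $T_\Sigma(X)$ can be learnt with at most $(k+1)\kappa|\Sigma|n+n+1$ queries.*

*Proof.* (1) The pruned version queries only $x_1$ and members of $D^+$, where $D=IRR(R)\cap T_1$. Apply Lemma 4.4. By left-linearity, $IRR(R)\cap T_v$ is obtained by naming the variable leaves of members of $D$ in all possible ways.

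(2) Let $B$ be the set of rejected candidates. For $t\in B$ let $r_t$ be the normal form of $t^\circ$, and put $R'=\{t^\circ\to r_t:t\in B\}$. A reduction of $t^\circ$ starts at the root, so these rules lower the height in every instance.

Given an $R$-reducible tree, identify its variables and then pass to prunings or proper subtrees for as long as a reducible one exists. This ends in $B$. So $R'$ and $R$ have the same irreducible trees. The rules of $R'$ are consequences of $R$, and hence $R'$ reduces every tree to its $R$-normal form. Thus $R'$ is Church-Rosser and equivalent to $R$. It is reduced, because the prunings and proper subtrees of members of $B$ are irreducible.

It remains to find each $r_t$. Its shape is known from Lemma 4.1. First query all irreducible trees of $T_2$, of which there are at most $n$. For each variable $y$ of $t^\circ$, query $t^\circ\sigma_y$, where $\sigma_y$ sends $y$ to $x_2$ and all other variables to $x_1$. The normal form of this tree is $r_t\sigma_y$. We recognize it from its class, and it shows where $y$ occurs in $r_t$.

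Let $j(t)$ be the number of variable leaves of $t$. A pruning lowers $j$ by at most $k-1$. Apply Lemma 4.4 to $\{s\in D:j(s)\ge i-k+1\}$ and sum over $i\ge1$. The number of queries $t^\circ\sigma_y$ is then
$$\sum_{t\in B}j(t)\le\kappa|\Sigma|\sum_{s\in D}\big(j(s)+k-1\big)\le k\kappa|\Sigma|\sum_{s\in D}2^{j(s)}\le k\kappa|\Sigma|n,$$
since $\sum_{s\in D}2^{j(s)}=|IRR(R)\cap T_2|$. □

## 5 Lower Bounds

We hide one irreducible tree among many reducible ones. Every generalization of a subtree of the hidden tree is also irreducible and could give it away. So we need many possible hidden trees that together have few such generalizations in the domain.

**Lemma 5.1.** *Let $\le$ be $\preceq$ or $\sqsubseteq$, and let $<$ be its strict part. Let $W\subseteq P$ be a finite nonempty set of pairwise incomparable trees of positive height in which $d$ does not occur. Suppose each is equivalent to exactly $\eta$ trees of $P$. Put*
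$$F=\{s\in P:s<w\text{ for some }w\in W\}.$$
*Any learner that succeeds with probability at least $\pi$ on every $P$-target of index $|F\cup\Sigma_0|+\eta$ needs at least $\pi|W|-1$ queries in the worst case. If $\le$ is $\sqsubseteq$, this holds even for left-linear targets.*

*Proof.* For $w\in W$, let $E_w$ be the set of trees of $P$ equivalent to $w$. By incomparability, these sets are disjoint from one another and from $F$. They contain no constants.

The system $R_w=R(F\cup\{w\})$ of Lemma 3.1 satisfies
$$IRR(R_w)\cap P=F\cup\Sigma_0\cup E_w.$$
Number the classes of $F\cup\Sigma_0$ in the same way for all $w$. A query outside $E_w$ then gets a default answer that does not depend on $w$. This answer is its own number if it lies in $F\cup\Sigma_0$, and the number of $d$ otherwise.

We finish by the standard adversary argument [2]. Fix the random choices of a learner making at most $z$ queries, and follow its run on the default answers for at most $z$ queries. This run meets at most $z$ of the sets $E_w$. For all remaining $w$ it is the actual run, and its output is correct for at most one of them. For uniformly random $w$, the success probability is therefore at most $(z+1)/|W|$. □

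**Example 5.1.** Over the alphabet of the example run, take $P=T_0$ and
$$W=\{a(b^i(c),b^j(c)):1\le i,j\le10\}.$$
There are 13 classes, or 14 if the empty tree is counted as in [8]. The bound stated in [8] is $1+6(14+2)=97$. By Lemma 5.1, every deterministic learner needs at least 99 queries.

With a variable available, these targets are easy, because the queries $a(b^i(c),x_1)$ expose $i$. To prevent this, we build the hidden tree so that any generalization that sees enough of it has already used up its variables.

A *row* is a list of at most $k-1$ trees, padded with copies of $c$ to length $k-1$. For rows $B_1,\dots,B_j$ and a tree $y$, define the *comb*
$$\langle B_1,\dots,B_j\mid y\rangle=f(f(\cdots f(y,B_j)\cdots,B_2),B_1).$$
It equals $y$ when $j=0$.

**Lemma 5.2.** *Suppose the members of $W$ all have root $f$, the same number of occurrences of $f$, and the same set of variables. Suppose also that each of these variables occurs at some address common to all members. Then the members are pairwise incomparable under $\preceq$.*

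*Proof.* A proper subtree of $w'$ has too few occurrences of $f$ to be an instance of $w$. If $w\sigma=w'$, the common addresses show that $\sigma$ fixes every variable of $w$. So $w=w'$. □

**Theorem 5.1.** *For every $v\ge0$, $Q(T_v,n)=\Theta(n^k)$. Also $Q_{ll}(T_0,n)=\Theta(n^k)$.*

*Proof.* The upper bounds follow from (2). Let $Y_m$ be the set of trees over $f$, $c$ and $X_v$ with exactly $m$ occurrences of $f$. Then $|Y_m|=\gamma_m(v+1)^{(k-1)m+1}$. By (1), the ratio $|Y_{m+1}|/|Y_m|$ tends to a finite limit greater than one.

Put $\hat t=\langle(x_1),\dots,(x_v)\mid t\rangle$ and
$$W=\{f(\hat t_1,\dots,\hat t_k):t_1,\dots,t_k\in Y_m\}.$$
By Lemma 5.2, we can apply Lemma 5.1 with $\preceq$ and $\eta=v!$. We claim that every $s\in F$ has at most $m+kv$ occurrences of $f$.

This is clear if an instance of $s$ is a proper subtree of a member of $W$. Otherwise $s\sigma=w\in W$, and $v\ge1$ since $s\ne w$. Suppose that $s$ has $f$ at all $v$ comb nodes of some $\hat t_i$. Then $s$ has $v$ distinct variables at the addresses of $x_1,\dots,x_v$ in that comb. So $\sigma$ permutes $X_v$, and $s$ is equivalent to $w$. This is impossible for $s\in F$. Hence $s$ stops inside each of the $k$ combs and has at most $1+k(v-1)$ occurrences of $f$, which proves the claim.

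Thus $F\subseteq Y_0\cup\dots\cup Y_{m+kv}$. The index is $O(|Y_m|)$, whereas $|W|=|Y_m|^k$. The ratios $|Y_{m+1}|/|Y_m|$ are bounded, so the lower bound follows for all large $n$. On $T_0$ the two preorders agree, and we may use $\sqsubseteq$ instead. □

**Theorem 5.2.** *For every $h\ge1$, the bounds of Theorem 4.1 give the exact order of both $Q(C_h,n)$ and $Q_{ll}(C_h,n)$.*

*Proof.* We use $\sqsubseteq$, which agrees with $\preceq$ on $C_h$. First we define a set $V_m$ of $2^m$ ground trees and a number $\mu_m$.

* If there is a unary symbol $b$, put $V_m=\{b^i(c):1\le i\le2^m\}$ and $\mu_m=1$.
* Otherwise put $V_0=\{f(c,\dots,c)\}$, $V_{m+1}=\{f(t,c,\dots,c),\,f(c,t,c,\dots,c):t\in V_m\}$ and $\mu_m=m+1$.

All members of $V_m$ have equally many occurrences of $f$. Moreover, for $0\le j\le h$,
$$\big|\{s\in C_h:|Var(s)|\le j,\ s\preceq t\text{ for some }t\in V_m\}\big|=O(2^m\mu_m^{\,j}). \tag{3}$$
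In the first case, these trees have the form $b^i(c)$ or $b^i(x)$ with $i\le 2^m$. In the second case, the members of $V_m$ have $2^{m+1}$ distinct subtrees in all. Each has $O(m+1)$ nodes, and we choose at most $j$ nodes to replace by variables.

Put $M=2^m$ and $m'=\lfloor\log_2\mu_m\rfloor$. Then $|V_{m'}|=\Theta(\mu_m)$ and $\mu_{m'}\le\mu_m$. Let the trees $t_i$ range over $V_m$ and the trees $p_i$ over $V_{m'}$. We use three choices of $W$.

(a) For $k>h$, the combs
$$\langle(x_1,\dots,x_{h-1},t_1,\dots,t_{k-h})\mid x_h\rangle.$$

(b) For $k=2$, the combs
$$\langle(t_1),(p_1),(x_1),(p_2),\dots,(x_{h-1}),(p_h),(t_2)\mid x_h\rangle.$$

(c) For $k\ge3$, the combs
$$\langle(t_1,t_2),(x_1,p_1),\dots,(x_{h-1},p_{h-1}),(t_3,t_4)\mid x_h\rangle.$$

By Lemma 5.2, Lemma 5.1 applies to each choice with $\eta=h!$. We count the trees $s\in F$. By (3), there are $O(M\mu_m^h)$ that are variables or lie below an entry of a row.

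Any other $s$ is matched at a node on the leftmost branch of some $w\in W$. The leftmost branch of $s$ passes through a nonempty interval of rows and ends in a variable. If these rows contain $j$ variable entries, then $s$ has variables at those $j$ places as well. At most $h-1-j$ variables remain for generalizing the ground entries.

If the interval contained every row, no variable would remain, and $s$ would be equivalent to $w$. So the interval omits the first row or the last row. There are boundedly many intervals and boundedly many ways to share the remaining variables among the entries. We apply (3) to each ground entry.

* In (a), no such interval exists.
* In (b), the interval contains at most one $t_i$ and at most $j+1$ of the $p_i$. This gives $O(M\mu_m^{j+1}\mu_m^{h-1-j})=O(M\mu_m^h)$ trees.
* In (c), it contains at most two of the $t_i$ and exactly $j$ of the $p_i$. This gives $O(M^2\mu_m^{j}\mu_m^{h-1-j})=O(M^2\mu_m^{h-1})$ trees.

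Since $\mu_m\le M$, we obtain the following.

| Choice | Index | Cardinality of $W$ |
|---|---|---|
| (a) | $O(M\mu_m^h)$ | $M^{k-h}$ |
| (b) | $O(M\mu_m^h)$ | $\Theta(M^2\mu_m^h)$ |
| (c) | $O(M^2\mu_m^{h-1})$ | $\Theta(M^4\mu_m^{h-1})$ |

In each case take the largest $m$ for which the bound on the index is at most $n$. That bound is then $\Theta(n)$, and $\mu_m=\Theta(\mu)$. The three lower bounds are $\Omega((n/\mu^h)^{k-h})$, $\Omega(n^2/\mu^h)$ and $\Omega(n^2/\mu^{h-1})$. For $k\le h$, the first of these expressions is bounded and is not needed. □

For example, if every non-constant symbol is binary, the domain $C_1$ of ground trees and contexts requires $\Theta(n^2/\log n)$ queries.

**Theorem 5.3.** *We have $Q_{ll}(T_1,n)=\Theta(n)$. If $\Sigma$ has $q$ symbols of arity $k$, then*
$$\kappa q-1\ \le\ \limsup_{n\to\infty}\frac{Q_{ll}(T_1,n)}{n}\ \le\ \kappa|\Sigma|.$$
*Consequently, no coefficient smaller than $\kappa$ makes Theorem 4.2(1) true for all alphabets of largest arity $k$.*

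*Proof.* The upper bounds are Theorem 4.2(1). Let $W$ consist of all trees of size $m+1$ built from $x_1$ and the $q$ symbols of arity $k$. These are pairwise incomparable under $\sqsubseteq$, and $\eta=1$. The set $F$ consists of the trees of the same kind with size at most $m$.

Thus $|W|=q^{m+1}\gamma_{m+1}$, and the index is $\sum_{i\le m}q^i\gamma_i+|\Sigma_0|+1$. By (1), their ratio tends to $\kappa q-1$. Successive indices have bounded ratio, so Lemma 5.1 gives both lower bounds.

For the last statement, let $\Sigma$ consist of two constants and $q$ symbols of arity $k$, and let $q$ grow. □

By Lemma 5.1 with $\pi=2/3$, the orders of growth in Theorems 5.1–5.3 remain the same for randomized learners.

## Conclusion

For the alphabets considered here, the bottom-up procedure of [8] is optimal up to a constant factor on each domain $T_v$, but its order is $n^k$. On contexts it can be improved by a factor of order at least $n$ when $k\ge3$. For left-linear systems with finitely many classes of one-variable trees, linearly many queries find the irreducible trees.

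With one variable, the linear algorithm also finds the left sides of the reduced system and the shapes of its right sides. We needed a second variable to locate the variables in the right sides. We leave open whether $O(n)$ one-variable queries determine the whole congruence on $T_1$ for left-linear targets.

## References

[1] D. Angluin, Learning regular sets from queries and counterexamples, *Information and Computation*, 75 (1987), 87–106.

[2] D. Angluin, Queries and concept learning, *Machine Learning*, 2 (1988), 319–342.

[3] J. Besombes and J.Y. Marion, Learning tree languages from positive examples and membership queries, *Theoretical Computer Science*, 382 (2007), 183–197.

[4] V. Diekert, M. Kufleitner, K. Reinhardt and T. Walter, Regular languages are Church-Rosser congruential, *Journal of the ACM*, 62(5) (2015); arXiv:1202.1148.

[5] W. Fleurat, Growing conditioned BGW trees with log-concave offspring distributions, arXiv:2411.03065.

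[6] V. Froidure and J.-É. Pin, Algorithms for computing finite semigroups, in *Foundations of Computational Mathematics*, Springer (1997), 112–126.

[7] J.H. Gallier and R.V. Book, Reductions in tree replacement systems, *Theoretical Computer Science*, 37 (1985), 123–150.

[8] M. Jayasrirani, D.G. Thomas, A.K. Nagar and T. Robinson, A learning algorithm for a subclass of tree rewriting systems.

[9] J. Kopystiański and J. Otop, Learning tree automata with term rewriting, arXiv:2605.07710 (2026).

[10] M.J. Luczak and P. Winkler, Building uniformly random subtrees, *Random Structures and Algorithms*, 24(4) (2004), 420–443.

[11] H. Mannila and H. Toivonen, Levelwise search and borders of theories in knowledge discovery, *Data Mining and Knowledge Discovery*, 1 (1997), 241–258.

[12] I. Marušić and J. Worrell, Complexity of equivalence and learning for multiplicity tree automata, *Journal of Machine Learning Research*, 16 (2015); arXiv:1405.0514.

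[13] D.G. Thomas, R. Siromoney, K.G. Subramanian and V.R. Dare, Thue systems and DNA – A learning algorithm for a subclass, *Lecture Notes in Artificial Intelligence*, 744 (1993), 314–327.
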